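# The Convergence Rate of Randomized Subspace Optimization Is Set by the Tail of the Curvature Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

Randomized Subspace Optimization (RSO) saves training memory by solving proximal subproblems on random rank-$r$ subspaces of each $m\times n$ weight matrix. Chen et al. bound its mean squared gradient norm after $K$ subproblems by $18\hat L(\Delta_0/K+\epsilon)$, where $\hat L=mL/r$. The sharpest comparable bounds for subspace gradient methods replace $\hat L$ by $L+\operatorname{tr}M/r$, where $M$ is a curvature majorant. We show that RSO with Haar subspaces does better than both. For nonconvex objectives, the coefficient of $\Delta_0/K$ is, up to an absolute constant, $\gamma=r^{-1}\sum_{i>r/2}\mu_i(M)$, and the coefficient of $\epsilon$ is $L+\gamma$. The remainder is exponentially small in $r$. For every spectrum, we prove lower bounds for RSO that match both coefficients up to a constant-factor change in the rank. When negative curvature is small, the result also gives an accelerated gradient complexity with only low-dimensional optimizer states.

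## 1 Introduction

Gradients, optimizer states and activations account for much of the memory used to train a large language model. The RSO method of Chen, Zhang, Liu, Yuan and Wen [1] reduces all three by optimizing within one random subspace at a time. Its value depends on how much convergence speed is given up in return.

**Existing guarantees.** For an $L$-smooth objective with initial gap $\Delta_0$ and subproblem error $\epsilon$, Theorem 5.5 of [1] states that

$$
\frac1K\sum_{k=0}^{K-1}\mathbb E\|\nabla f(W^k)\|^2\le 18\hat L\Big(\frac{\Delta_0}{K}+\epsilon\Big),\qquad \hat L=L\max_\ell\frac{m_\ell}{r_\ell}. \tag{1}
$$

If the curvature is bounded by a matrix $M$ with eigenvalues $L=\mu_1\ge\mu_2\ge\cdots$, the coefficient for subspace gradient descent improves to order $L+\operatorname{tr}M/r$ [5].

**Limitations of these guarantees.**

- **L1. A single stiff direction slows the rate.** Both coefficients are at least $L$, even when $M$ has rank one.
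- **L2. Solving the subproblem earns nothing.** One projected gradient step per subspace already attains the rate in (1). The bound therefore cannot justify spending more work in a subspace.

**Main results and contributions.** We keep the RSO iteration and the Euclidean stationarity measure, and we allow a smaller proximal coefficient.

- **C1. A rate governed by the spectral tail.** Theorem 5.5 removes the largest $\lfloor r/2\rfloor$ eigenvalues from the coefficient of $\Delta_0/K$. It requires only an upper bound on curvature and permits nonconvex subproblems. A second case handles curvature that couples columns and layers. This resolves **L1**.
- **C2. Lower bounds for every spectrum.** Theorem 5.6 shows that a tail sum is necessary for RSO, whatever the proximal schedule. It also shows that constant-step subspace gradient descent must pay $L$. This separation resolves **L2**.
- **C3. Acceleration with small optimizer states.** Under a bound on negative curvature, Corollary 5.7 converts the saving in subproblems into a saving in projected gradient evaluations.

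| Result | General $M$ | $\mu_i=Li^{-a}$, $a>1$ | $\lfloor r/2\rfloor$ eigenvalues $L$, the rest $\mu$ |
|---|---|---|---|
| RSO [1] | $Lm/r$ | $Lm/r$ | $Lm/r$ |
| Subspace gradient descent [5] | $L+\operatorname{tr}M/r$ | $L$ | $L+\mu m/r$ |
| **RSO, Theorem 5.5** | $r^{-1}\sum_{i>r/2}\mu_i$ | $Lr^{-a}$ | $\mu m/r$ |
| **RSO lower bound, Theorem 5.6** | $r^{-1}\sum_{i>2r+1}\mu_i$ | $Lr^{-a}$ | $\mu m/r$ |

*Table 1: The coefficient of $\Delta_0/K$ for one layer, with $m\ge6r$ and $m/r\le K\le2^r$. Constants are omitted and may depend on $a$.*

## 2 Related Works

**Subspace gradient methods.** Kozak et al. [3] analyze gradient steps in random subspaces. Safaryan et al. [4] use matrix smoothness to study gradient compression. Flynn et al. [5] prove a nonconvex bound with coefficient $2\|\mathbb E[PP^\top MPP^\top]\|$, which has order $L+\operatorname{tr}M/r$ for Haar sketches. The same quantity appears in the convex line-search and accelerated results of Omiya et al. [6, 7]. It is never below $L$. For RSO itself, the recent primer [2] presents the analysis based on $\hat L$.

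**Methods that exploit spectral decay.** Dereziński and Rebrova [9] relate sketch-and-project methods, including Randomized Subspace Newton [8], to tail sums of eigenvalues. Tail sums also arise in convex problems when coordinates are sampled using a known smoothness matrix [10, 11]. These works are the closest precedent for our coefficient. In the nonconvex setting, minimizing a quadratic majorant controls the gradient in a norm that discounts stiff directions, and converting to the Euclidean norm brings back $L$. Cartis et al. [12] obtain nonconvex guarantees from second-order models when the Hessian has low rank.

**Techniques used here.** Our main step perturbs the subspace without changing its distribution. This device comes from the method of exchangeable pairs [13], and perturbing both factors of a product is familiar from low-rank optimization [14]. The random-matrix estimates use the head–tail splitting of [15], effective dimension as in [16], and the concentration inequalities of [17]. Applying an accelerated solver to proximal subproblems follows [18].

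## 3 Preliminaries

### 3.1 Problem and Notation

We minimize $f$ over $\mathcal H=\prod_{\ell=1}^{\mathcal L}\mathbb R^{m_\ell\times n_\ell}$, whose dimension is $d$. Fix ranks $1\le r_\ell\le m_\ell$, and put $\mathcal B=\prod_\ell\mathbb R^{r_\ell\times n_\ell}$ and $\kappa=\max_\ell m_\ell/r_\ell$. Elements of $\mathcal H$ and $\mathcal B$ carry the Frobenius norm. Operators carry the spectral norm.

A family $P=(P_\ell)$ of $m_\ell\times r_\ell$ matrices maps $\mathcal B$ to $\mathcal H$ by layerwise multiplication. For a symmetric operator $H$, write $H[Z]=\langle Z,HZ\rangle$.

### 3.2 Measures of Curvature

For a symmetric operator $H$ on $\mathcal H$ or $\mathcal B$, the partial trace $\operatorname{Tr}_\ell H$ is the symmetric $n_\ell\times n_\ell$ matrix defined by

$$
v^\top(\operatorname{Tr}_\ell H)v=\sum_iH[e_iv^\top].
$$

Here $i$ runs over the rows of layer $\ell$, and $e_iv^\top$ is placed in that layer with zeros elsewhere. Set $\tau(H)=\max_\ell\|\operatorname{Tr}_\ell H\|/r_\ell$.

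An operator $M\succeq0$ on $\mathcal H$ is *layerwise* if $(MZ)_\ell=M_\ell Z_\ell$ for matrices $M_\ell\succeq0$. In that case $\operatorname{Tr}_\ell M=(\operatorname{tr}M_\ell)I$. With eigenvalues in decreasing order, its *tail curvature* is

$$
\gamma=\max_\ell\frac1{r_\ell}\sum_{i>r_\ell/2}\mu_i(M_\ell).
$$

For arbitrary $M\succeq0$, the *effective dimension* of layer $\ell$ at level $\Lambda>0$ is

$$
d_\ell(\Lambda)=\big\|\operatorname{Tr}_\ell\big(M(M+\Lambda I)^{-1}\big)\big\|.
$$

## 4 Randomized Subspace Optimization

We recall the method of [1], writing $\Lambda$ for its proximal coefficient $1/\eta$. Starting from a fixed $W^0$, iteration $k$ draws $P^k$ and computes

$$
\tilde B^k\approx\arg\min_{B\in\mathcal B}g^k(B),\qquad g^k(B)=f(W^k+P^kB)+\frac\Lambda2\|B\|^2,
$$

$$
W^{k+1}=W^k+P^k\tilde B^k.
$$

The solver's gradients and states lie in $\mathcal B$. The subspaces are drawn without knowledge of $M$.

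## 5 Convergence Analysis

**Definition 5.1 (Inexact run).** Let $\varepsilon_k=g^k(\tilde B^k)-\min g^k$. A run of length $K$ is *$\epsilon$-inexact* if $K^{-1}\sum_{k<K}\mathbb E\varepsilon_k\le\epsilon$. The expectation covers both the subspaces and the solver.

The accuracy requirement in [1] implies this condition.

**Assumption 5.2.** The function $f$ is continuously differentiable, $f^*=\inf f$ is finite, and there is an operator $M\succeq0$ such that

$$
f(W+Z)\le f(W)+\langle\nabla f(W),Z\rangle+\tfrac12M[Z]\qquad\text{for all }W,Z\in\mathcal H.
$$

We write $L=\|M\|$, $\bar L=L+\Lambda$ and $\Delta_0=f(W^0)-f^*$.

**Assumption 5.3.** Each $P_\ell^k$ equals $\sqrt{m_\ell/r_\ell}$ times a Haar-distributed matrix with orthonormal columns. These matrices are independent across layers and independent of the past.

**Remark 5.4.** Every $L$-smooth function bounded below satisfies Assumption 5.2 with the layerwise operator $M=LI$. A smaller majorant is often available. If $f(W)=\mathbb E\,\varphi(YW;\xi)$, where $\varphi$ is $\beta$-smooth in its first argument, one may take $M_1=\beta\,\mathbb E[Y^\top Y]$. Then $\gamma$ measures the spectral tail of the input activations. Assumption 5.3 is one of the two sampling schemes named in [1] as satisfying its hypotheses.

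**Theorem 5.5.** *There is an absolute constant $C\ge1$ with the following property. Let Assumptions 5.2 and 5.3 hold, let $\Lambda>0$, and suppose that either*

- *(a) $M$ is layerwise, $\Lambda\ge\gamma$, and $p=\sum_\ell2^{-r_\ell}$; or*
- *(b) $M$ is arbitrary, $p\in(0,1)$, and $r_\ell\ge32\,(1+d_\ell(\Lambda))\log(2d/p)$ for every $\ell$.*

*Then every $\epsilon$-inexact run of length $K$ satisfies*

$$
\frac1K\sum_{k=1}^{K}\mathbb E\|\nabla f(W^k)\|^2\le C\big(\Lambda+L\min\{1,pK\}\big)\frac{\Delta_0}{K}+C(L+\Lambda)\epsilon. \tag{2}
$$

*If also $f+\frac{\Lambda}{4\kappa}\|\cdot\|^2$ is convex and $p\le\Lambda^2/(C\kappa\bar L^2)$, then the term $L\min\{1,pK\}$ can be dropped for every $K$.*

The proof is in Appendix B. The average starts at $k=1$ because $\|\nabla f(W^0)\|^2$ can equal $2L\Delta_0$.

**Comparison with earlier bounds.** In case (a) with $\Lambda=\gamma>0$, the right side of (2) is

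$$
O\Big(\frac{\gamma\Delta_0}{K}+(L+\gamma)\epsilon+pL\Delta_0\Big).
$$

The pre-training ranks in [1] are at least $128$, for which $p\le\mathcal L\,2^{-128}$. Since $\gamma\le\max_\ell\operatorname{tr}M_\ell/r_\ell\le\hat L$, bound (2) is never worse in order than (1). For exact solves it is never worse in order than the bound of [5]. Table 1 shows that the gain over both is unbounded. The constant $C$ given by our proof is large, and we have not optimized it.

**Idea of the proof.** The usual argument bounds the gradient at a point by the decrease available from that point, which necessarily costs a factor $L$. We instead bound the gradient at the output of a subproblem. If it were large, a small random tilt of the subspace would lower the optimal value on average. The tilted subspace is again Haar distributed, so the expected optimal value cannot change. The tilt costs only tail curvature, because its displacement in stiff directions can be cancelled within the subspace.

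The next theorem, proved in Appendix C, shows that the coefficients in (2) have the right form.

**Theorem 5.6.** *Consider one layer under Assumption 5.3. Let $M$ be any layerwise operator for which*

$$
\gamma_-=\frac1{2r+1}\sum_{i>2r+1}\mu_i(M_1)>0.
$$

*Fix $K\ge1$. Each statement below holds for some convex quadratic satisfying Assumption 5.2 with this $M$, some starting point with $\Delta_0>0$, and all $k\le K$.*

1. *For every deterministic schedule $\Lambda_k>0$, exact RSO has*
$$\mathbb E\|\nabla f(W^k)\|^2\ge\min\Big\{\frac{\gamma_-}{4K},\frac L2\Big\}\Delta_0.$$
2. *Given $\epsilon>0$, every such schedule admits an $\epsilon$-inexact run with $\|\nabla f(W^k)\|^2=2\max\{L,\gamma_-\}\,\epsilon$.*
3. *Given $\alpha>0$, the iteration $W^{k+1}=W^k-\alpha P^k(P^k)^\top\nabla f(W^k)$ has $\mathbb E\|\nabla f(W^k)\|^2\ge L\Delta_0/(8K)$.*

For $M=LI$ and $m\ge6r$, we have $\gamma_-\asymp\hat L$. Hence no bound for RSO stated in terms of $L$ alone can improve the order of (1). For $\mu_i=Li^{-a}$ with any fixed $a\ge0$ and $m\ge6r$, we have $\gamma_-\asymp\gamma$.

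**Total gradient complexity.** Theorem 5.5 counts subproblems, and nonconvex subproblems may be hard to solve. A bound on negative curvature makes them tractable.

**Corollary 5.7.** *In case (a) of Theorem 5.5, suppose that $f(W)+\frac12\sum_\ell\operatorname{tr}(W_\ell^\top H_\ell W_\ell)$ is convex for some $H_\ell\succeq0$. Let*

$$
\rho=\max_\ell\big(\|H_\ell\|+\operatorname{tr}H_\ell/r_\ell\big),\qquad \Lambda\ge\gamma+48\rho,\qquad 9Cp\bar L\Delta_0\le\delta\le\Lambda\Delta_0.
$$

*Then RSO with the accelerated inner solver of Appendix D makes the left side of (2) at most $\delta$ using*

$$
O\Big(\frac{\sqrt{\Lambda(L+\Lambda)}\,\Delta_0}{\delta}\log\frac{2\bar L\Delta_0}{\delta}\Big)
$$

*projected gradient and function evaluations. The optimizer state has size $O(\sum_\ell r_\ell n_\ell)$.*

When $\Lambda\ll L$, this improves on subspace gradient descent by a factor $\sqrt{L/\Lambda}$, up to the logarithm.

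## 6 Conclusion

Solving a proximal problem on a Haar subspace of rank $r$ removes about $r/2$ stiff directions from the nonconvex convergence rate. The remaining spectral tail determines the speed of RSO. The largest eigenvalue still determines its sensitivity to solver error.

Two questions remain. Our lower bounds concern RSO, so a different outer iteration might use the same subproblems more efficiently. It would also be useful to replace the fixed majorant $M$ by spectral conditions on Hessians whose eigenvectors vary with $W$.

## Appendix A. Gaussian Identities

A *Gaussian family* $A=(A_\ell)$ consists of $m_\ell\times r_\ell$ matrices whose entries are independent, with distribution $\mathcal N(0,1/r_\ell)$ in layer $\ell$.

**Lemma A.1.** *Let $A$ be a Gaussian family, $H\succeq0$ an operator on $\mathcal H$, and $J\succeq0$ an operator on $\mathcal B$. Fix $B\in\mathcal B$ and $R\in\mathcal H$.*

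1. *$\mathbb EH[AB]\le\tau(H)\|B\|^2$ and $\mathbb E\|A^\top R\|^2=\|R\|^2$.*
2. *If $\operatorname{Tr}_\ell J\succeq c\,r_\ell I$ for all $\ell$, then $\mathbb EJ[A^\top R]\ge c\|R\|^2$.*
3. *If $D\in\mathcal B$ is a linear function of $A$, then $\mathbb EH[AD]\le(\|H\|+2\tau(H))\,\mathbb E\|D\|^2$.*

*Proof.* Expanding in the independent entries of $A$ gives

$$
\mathbb EH[AB]=\sum_\ell\frac{\operatorname{tr}\big(B_\ell(\operatorname{Tr}_\ell H)B_\ell^\top\big)}{r_\ell},\qquad
\mathbb EJ[A^\top R]=\sum_\ell\frac{\operatorname{tr}\big(R_\ell(\operatorname{Tr}_\ell J)R_\ell^\top\big)}{r_\ell}.
$$

This proves parts 1 and 2.

For part 3, write $AD=\sum_{i,j}\xi_i\xi_jc_{ij}$ with independent standard normals $\xi_i$ and fixed $c_{ij}\in\mathcal H$. Wick's formula and Cauchy–Schwarz give

$$
\mathbb EH[AD]=H\Big[\sum_ic_{ii}\Big]+\sum_{i,j}\big(H[c_{ij}]+\langle c_{ij},Hc_{ji}\rangle\big)\le H[\mathbb E(AD)]+2\,\mathbb EH[A'D],
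$$

where $A'$ is an independent copy of $A$. By part 1, the last term is at most $2\tau(H)\mathbb E\|D\|^2$. For a unit vector $V\in\mathcal H$,

$$
\langle V,\mathbb E(AD)\rangle=\mathbb E\langle A^\top V,D\rangle\le(\mathbb E\|D\|^2)^{1/2}.
$$

Hence the first term is at most $\|H\|\,\mathbb E\|D\|^2$. ∎

We will realize a Haar sketch as $P_\ell=\sqrt{m_\ell/r_\ell}\,G_\ell(G_\ell^\top G_\ell)^{-1/2}$ for a Gaussian family $G$. The matrix $P_\ell$ is independent of $G_\ell^\top G_\ell$, whose mean is $(m_\ell/r_\ell)I$. Thus $\mathbb E[GG^\top\mid P]=PP^\top$, and Jensen's inequality gives

$$
\mathbb E\,\Phi(PP^\top)\le\mathbb E\,\Phi(GG^\top)\qquad\text{for every convex }\Phi. \tag{3}
$$

## Appendix B. Proof of Theorem 5.5

### B.1 Admissible Sketches

Put $N=M(M+\Lambda I)^{-1}$. In both cases of the theorem,

$$
\tau(M)\le\bar L. \tag{4}
$$

In case (a) this follows from $\operatorname{tr}M_\ell\le r_\ell(L/2+\gamma)$. In case (b) it follows from $M\preceq\bar LN$ and $d_\ell(\Lambda)\le r_\ell$.

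For a sketch $P$, define

$$
\Sigma=P^\top MP+\Lambda I,\qquad M_P=M-MP\Sigma^{-1}P^\top M.
$$

Completing the square shows that, for $X\in\mathcal H$ and $D\in\mathcal B$,

$$
M[X+PD]+\Lambda\|D\|^2=M_P[X]+\Sigma\big[D+\Sigma^{-1}P^\top MX\big]. \tag{5}
$$

In particular $M_P\succeq0$. For $\theta\ge1$, call $P$ *$\theta$-admissible* if

$$
\tau(M_P)\le\theta\Lambda\qquad\text{and}\qquad\operatorname{Tr}_\ell\Sigma^{-1}\succeq\frac{r_\ell}{\theta\Lambda}I\quad\text{for all }\ell.
$$

**Lemma B.1.** *In case (a), $P$ is $(3\cdot10^6)$-admissible with probability at least $1-p$.*

*Proof.* All the operators are layerwise. We fix one layer, work with its matrices, and drop its index.

Let $s=\lfloor r/2\rfloor$, and let $V\in\mathbb R^{m\times s}$ hold orthonormal top eigenvectors of $M$. Put $T=M(I-VV^\top)$ and $\lambda=\Lambda r/m$. Then $\operatorname{tr}T\le r\Lambda$ and $\operatorname{tr}(T+\lambda I)\le2r\Lambda$.

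For nonzero $H\succeq0$, the variable $r\operatorname{tr}(G^\top HG)/\operatorname{tr}H$ is a convex combination of $\chi_r^2$ variables. Since $\mathbb Ee^{\chi_r^2/4}=2^{r/2}$, the inequalities of Jensen and Markov give

$$
\Pr\{\operatorname{tr}(G^\top HG)>10\operatorname{tr}H\}\le2^{r/2}e^{-5r/2}\le8^{-r}.
$$

By (3), the same bound holds with $P$ in place of $G$. Therefore each of the inequalities

$$
\operatorname{tr}(P^\top TP)\le10r\Lambda,\qquad\operatorname{tr}\big(G^\top(T+\lambda I)G\big)\le20r\Lambda \tag{6}
$$

fails with probability at most $8^{-r}$.

Choose $q=r-s\ge r/2$ orthonormal vectors $y_j$ in $\ker(V^\top P)$. On (6), Cauchy–Schwarz gives

$$
\operatorname{tr}\Sigma^{-1}\ge\sum_j\frac1{y_j^\top\Sigma y_j}\ge\frac{q^2}{\operatorname{tr}(P^\top TP)+q\Lambda}\ge\frac r{44\Lambda}.
$$

It remains to bound $\operatorname{tr}M_P$. If $r=1$, then $\operatorname{tr}M_P\le\operatorname{tr}M\le r\Lambda$. Suppose $r\ge2$ and let $G_1=V^\top G$. By [15, Proposition A.3], a standard Gaussian $s'\times r$ matrix $\Gamma$ with $2\le s'\le r$ satisfies

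$$
\Pr\{\|\Gamma^\dagger\|\ge x\}\le\Big(\frac{e\sqrt r}{\nu x}\Big)^{\nu},\qquad\nu=r-s'+1.
$$

Take $s'=\max\{s,2\}$, so that $\nu\ge r/2$. If $s=1$, append an independent row, which can only increase the norm of the pseudoinverse. With $x=128e/\sqrt r$, we obtain $\|G_1^\dagger\|\le128e$ except with probability $8^{-r}$.

The ranges of $P$ and $G$ agree, so some $D\in\mathbb R^{r\times m}$ satisfies $PD=-GG_1^\dagger V^\top$. Then $V^\top(I+PD)=0$ and $\Lambda\|D\|_F^2=\lambda\|PD\|_F^2$. Apply (5) to the columns of $I$ and use $TV=0$:

$$
\begin{aligned}
\operatorname{tr}M_P&\le\|T^{1/2}(I+PD)\|_F^2+\lambda\|PD\|_F^2\\
&=\operatorname{tr}T+\|(T+\lambda I)^{1/2}GG_1^\dagger\|_F^2\\
&\le\big(1+20(128e)^2\big)r\Lambda\le3\cdot10^6\,r\Lambda.
\end{aligned}
$$

The layer fails with probability at most $3\cdot8^{-r}\le2^{-r}$. A union bound over layers finishes the proof. ∎

**Lemma B.2.** *In case (b), $P$ is $2$-admissible with probability at least $1-p$.*

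*Proof.* We first show that admissibility follows from

$$
N^{1/2}(I-PP^\top)N^{1/2}\preceq\tfrac12I,\qquad\|\operatorname{Tr}_\ell(P^\top NP)\|\le r_\ell/4\quad\text{for all }\ell. \tag{7}
$$

Conjugating the first inequality by $(M+\Lambda I)^{1/2}$ gives

$$
\Lambda I+M^{1/2}PP^\top M^{1/2}\succeq\tfrac12(M+\Lambda I).
$$

The Woodbury identity then yields

$$
M_P=\Lambda M^{1/2}\big(\Lambda I+M^{1/2}PP^\top M^{1/2}\big)^{-1}M^{1/2}\preceq2\Lambda N,
$$

so $\tau(M_P)\le2\Lambda$. Moreover,

$$
\Lambda\Sigma^{-1}=I-P^\top M_PP/\Lambda\succeq I-2P^\top NP.
$$

Taking partial traces gives $\Lambda\operatorname{Tr}_\ell\Sigma^{-1}\succeq(r_\ell/2)I$, as required.

We now bound the probability that (7) fails. Write $\nu_\ell=1+d_\ell(\Lambda)$ and $z=\min_\ell r_\ell/\nu_\ell$.

*First condition.* Let $\xi_{\ell j}$ be the columns of $\sqrt{r_\ell}\,G_\ell$. Then $N^{1/2}GG^\top N^{1/2}$ is the sum of the independent positive semidefinite operators

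$$
X_{\ell j}:Z\mapsto r_\ell^{-1}N^{1/2}\big(\xi_{\ell j}\xi_{\ell j}^\top(N^{1/2}Z)_\ell\big),
$$

whose means sum to $N$. Lemma A.1(3), applied to one layer with rank one, gives

$$
\mathbb E\|X_{\ell j}Z\|^2\le2\nu_\ell r_\ell^{-2}\|(N^{1/2}Z)_\ell\|^2.
$$

Hence $\sum_{\ell,j}\mathbb EX_{\ell j}^2\preceq(2/z)I$.

For $X\succeq0$ and $y>0$, we have $\log\mathbb Ee^{-yX}\preceq-y\mathbb EX+\frac{y^2}2\mathbb EX^2$. Independent symmetric matrices satisfy $\mathbb E\operatorname{tr}\exp(\sum_iY_i)\le\operatorname{tr}\exp(\sum_i\log\mathbb Ee^{Y_i})$ by [17, Lemma 3.4]. Apply this to the summands $yN$ and $-yX_{\ell j}$, and use (3):

$$
\mathbb E\operatorname{tr}\exp\big(yN^{1/2}(I-PP^\top)N^{1/2}\big)\le d\,e^{y^2/z}.
$$

With $y=z/4$, Markov's inequality bounds the failure probability by $d\,e^{-z/16}$.

*Second condition.* Fix $\ell$ and define $X(\xi):\mathbb R^{n_\ell}\to\mathcal H$ by $X(\xi)v=N^{1/2}(\xi v^\top)$. Then

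$$
\sum_iX(e_i)^\top X(e_i)=\operatorname{Tr}_\ell N,\qquad\sum_iX(e_i)X(e_i)^\top\preceq I.
$$

Both sums have norm at most $\nu_\ell$. For standard Gaussian $\xi$, the bound for rectangular Gaussian series [17, Theorem 1.5] gives

$$
\Pr\{\|X(\xi)\|^2\ge x\}\le(d+n_\ell)e^{-x/(2\nu_\ell)}.
$$

Integrating this tail yields $\mathbb E\exp(\|X(\xi)\|^2/(4\nu_\ell))\le3d$.

The matrix $\operatorname{Tr}_\ell(G^\top NG)$ is linear in $GG^\top$ and equals the average over $j$ of $X(\xi_{\ell j})^\top X(\xi_{\ell j})$. Jensen's inequality and (3) therefore give

$$
\mathbb E\exp\big(\|\operatorname{Tr}_\ell(P^\top NP)\|/(4\nu_\ell)\big)\le3d.
$$

Thus layer $\ell$ fails with probability at most $3d\,e^{-z/16}$.

There are at most $d$ layers, and $z\ge32\log(2d/p)$. The total failure probability is at most $4d^2e^{-z/16}\le p$. ∎

### B.2 Tilting the Subspace

From now on, $\theta$ is the constant from Lemma B.1 or B.2. Fix $W$, put $\lambda_\ell=\Lambda r_\ell/m_\ell$, and define

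$$
F(Z)=f(W+Z)+\frac12\sum_\ell\lambda_\ell\|Z_\ell\|^2,\qquad Q[Z]=M[Z]+\sum_\ell\lambda_\ell\|Z_\ell\|^2.
$$

The subproblem objective at $W$ is $B\mapsto F(PB)$. The function $F$ satisfies Assumption 5.2 with majorant $Q$. We have $\|Q\|\le\bar L$, and (4) gives $\tau(Q)\le\tau(M)+\Lambda\le2\bar L$. By Lemma A.1(3),

$$
\mathbb EQ[AD]\le5\bar L\,\mathbb E\|D\|^2 \tag{8}
$$

whenever $D$ is linear in the Gaussian family $A$.

For any family $U$ of $m_\ell\times r_\ell$ matrices, let $\phi(U)=\inf_BF(UB)$. This function is upper semicontinuous, takes values in $[f^*,f(W)]$, and depends only on the ranges of the $U_\ell$. Set

$$
t=\sqrt{\Lambda/(5\bar L)},\qquad\psi(P)=\mathbb E_A\,\phi(P+tA),\qquad\omega=F(0)-\inf F,
$$

where $A$ is independent of $P$. The matrices $P_\ell+tA_\ell$ are independent, have full column rank almost surely, and have laws invariant under left orthogonal multiplication. Their ranges are therefore uniformly distributed. The same is true of the $A_\ell$. Consequently,

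$$
\mathbb E\psi(P)=\mathbb E\phi(P)=\mathbb E\phi(A). \tag{9}
$$

**Lemma B.3.** *Fix any sketch with $P_\ell^\top P_\ell=(m_\ell/r_\ell)I$ for all $\ell$, and any $B\in\mathcal B$. Let $\chi(P)=0$ if $P$ is $\theta$-admissible, and $\chi(P)=1$ otherwise. Then*

$$
\|\nabla F(PB)\|^2\le72\theta^3\Lambda^2\|B\|^2+60\theta\bar L\big(F(PB)-\psi(P)+\chi(P)\,\omega\big).
$$

*Proof.* Write $R=\nabla F(PB)$. A gradient step of size $1/\bar L$ shows that $\|R\|^2\le2\bar L(F(PB)-\inf F)$. Since $\psi(P)\le F(0)$,

$$
0\le F(PB)-\inf F\le F(PB)-\psi(P)+\omega.
$$

This proves the claim when $\chi(P)=1$.

Suppose that $P$ is admissible. All expectations in the rest of this proof are over $A$. Define

$$
D_1=-\Sigma^{-1}P^\top MAB,\qquad D=D_1-\tfrac13\Sigma^{-1}A^\top R,\qquad Y=AB+PD.
$$

These are linear in $A$. The tilted subspace contains the point

$$
(P+tA)(B+tD)=PB+tY+t^2AD.
$$

Apply the quadratic upper bound for $F$ at $PB$. Terms of odd degree in $A$ have mean zero, so

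$$
\frac{\psi(P)-F(PB)}{t^2}\le\mathbb E\langle A^\top R,D\rangle+\frac12\mathbb EQ[Y]+\frac{t^2}2\mathbb EQ[AD]. \tag{10}
$$

Let $u=\mathbb EM_P[AB]$ and $v=\mathbb E\Sigma^{-1}[A^\top R]$. Admissibility and Lemma A.1 give

$$
u\le\theta\Lambda\|B\|^2,\qquad v\ge\frac{\|R\|^2}{\theta\Lambda}.
$$

Identity (5), applied to $D_1$ and to $D$, gives

$$
\Lambda\mathbb E\|D_1\|^2\le u,\qquad w:=\mathbb E\big(M[Y]+\Lambda\|D\|^2\big)=u+v/9.
$$

We bound the three terms of (10) in turn. By Cauchy–Schwarz,

$$
\mathbb E\langle A^\top R,D\rangle\le\|R\|\sqrt{u/\Lambda}-v/3.
$$

Next, $\sum_\ell\lambda_\ell\|P_\ell D_\ell\|^2=\Lambda\|D\|^2$ and $\mathbb E\sum_\ell\lambda_\ell\|A_\ell B_\ell\|^2=\Lambda\|B\|^2$. Hence

$$
\mathbb EQ[Y]\le\mathbb EM[Y]+2\Lambda\mathbb E\|D\|^2+2\Lambda\|B\|^2\le2w+2\Lambda\|B\|^2.
$$

Finally, (8) and the choice of $t$ give $t^2\mathbb EQ[AD]\le\Lambda\mathbb E\|D\|^2\le w$.

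The right side of (10) is therefore at most

$$
\begin{aligned}
-\frac v6+\|R\|\sqrt{\frac u\Lambda}+\frac{3u}2+\Lambda\|B\|^2
&\le-\frac{\|R\|^2}{6\theta\Lambda}+\sqrt\theta\,\|R\|\|B\|+\Big(\frac{3\theta}2+1\Big)\Lambda\|B\|^2\\
&\le-\frac{\|R\|^2}{12\theta\Lambda}+6\theta^2\Lambda\|B\|^2.
\end{aligned}
$$

The last step uses $\sqrt\theta\|R\|\|B\|\le\|R\|^2/(12\theta\Lambda)+3\theta^2\Lambda\|B\|^2$ and $\theta\ge1$. Multiply by $12\theta\Lambda$ and use $\Lambda/t^2=5\bar L$ to conclude. ∎

The lemma holds for every $B$. It can therefore be applied to a solver output with arbitrary dependence on $P$.

### B.3 Summing over Iterations

Write $F_k,\phi_k,\psi_k,\omega_k$ for the objects above at $W=W^k$. Let

$$
\Delta=\Delta_0+K\epsilon,\qquad S=\sum_{k=1}^K\mathbb E\|\nabla f(W^k)\|^2.
$$

By the definition of $\varepsilon_k$,

$$
f(W^{k+1})+\frac\Lambda2\|\tilde B^k\|^2=F_k(P^k\tilde B^k)=\phi_k(P^k)+\varepsilon_k\le f(W^k)+\varepsilon_k. \tag{11}
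$$

Telescoping gives

$$
\Lambda\sum_{k<K}\mathbb E\|\tilde B^k\|^2\le2\Delta,\qquad\mathbb E\omega_k\le\mathbb Ef(W^k)-f^*\le\Delta\quad(k\le K). \tag{12}
$$

*A coarse bound.* Condition on the past and put $g=\nabla f(W^k)=\nabla F_k(0)$. Use the point $-AA^\top g/(5\bar L)$ in the range of $A$. By (8) and (9),

$$
\mathbb E\phi_k(P^k)\le f(W^k)-\frac{\|g\|^2}{10\bar L}.
$$

Combine this with (11) for $k<K$. For $k=K$, draw one extra sketch and use $\phi_K\ge f^*$. Summing gives

$$
S\le10\bar L\Delta. \tag{13}
$$

This proves (2) when $pK\ge1$.

*The refined bound.* In layer $\ell$, the gradients $\nabla F_k(P^k\tilde B^k)$ and $\nabla f(W^{k+1})$ differ by $\lambda_\ell P_\ell^k\tilde B_\ell^k$. The squared norm of this difference is $\lambda_\ell\Lambda\|\tilde B_\ell^k\|^2\le\Lambda^2\|\tilde B_\ell^k\|^2$. Thus

$$
\|\nabla f(W^{k+1})\|^2\le2\|\nabla F_k(P^k\tilde B^k)\|^2+2\Lambda^2\|\tilde B^k\|^2.
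$$

Since $P^k$ is independent of the past, (9), (11) and Lemmas B.1–B.2 imply

$$
\mathbb E\big[F_k(P^k\tilde B^k)-\psi_k(P^k)\big]=\mathbb E\varepsilon_k,\qquad\mathbb E[\chi(P^k)\omega_k]\le p\,\mathbb E\omega_k.
$$

Apply Lemma B.3, sum over $k<K$, and use the first bound in (12):

$$
S\le292\theta^3\Lambda\Delta+120\theta\bar LK\epsilon+120\theta\bar L\,p\sum_{k<K}\mathbb E\omega_k. \tag{14}
$$

If $pK\le1$, the second bound in (12) gives

$$
\bar Lp\sum_{k<K}\mathbb E\omega_k\le\bar LpK\Delta\le(\Lambda+LpK)\Delta_0+\bar LK\epsilon.
$$

Substituting into (14) and dividing by $K$ proves (2).

*The final assertion.* Under the extra convexity assumption, $F_k$ is $\Lambda/(2\kappa)$-strongly convex. Hence $\omega_k\le\kappa\|\nabla f(W^k)\|^2/\Lambda$. Since $\|\nabla f(W^0)\|^2\le2L\Delta_0$,

$$
\sum_{k<K}\mathbb E\omega_k\le\frac\kappa\Lambda(S+2L\Delta_0).
$$

If $p\le\Lambda^2/(240\theta\kappa\bar L^2)$, the last term of (14) is at most $S/2+\Lambda\Delta_0$. By (13), $S$ is finite, so $S/2$ can be moved to the left. All assertions of the theorem hold with $C=10^3\theta^3$, using the larger of the two values of $\theta$. ∎

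## Appendix C. Proof of Theorem 5.6

By rotation invariance, assume $M_1=\operatorname{diag}(\mu_1,\dots,\mu_m)$. Let $x$ be the first column of $W$. For $0<h\le L$, take

$$
f(W)=\tfrac12x^\top Hx,\qquad H=\operatorname{diag}(h,\mu_2,\dots,\mu_m),\qquad x^0=c\,e_1,\quad c>0.
$$

Then Assumption 5.2 holds and $\Delta_0=hc^2/2$. An exact RSO step is

$$
x^{k+1}=x^k-J^kHx^k,\qquad J^k=P^k\big((P^k)^\top HP^k+\Lambda_kI\big)^{-1}(P^k)^\top.
$$

The law of $J^k$ is invariant under conjugation by diagonal sign matrices, so $\mathbb EJ^k$ is diagonal. We claim that

$$
0\le\mathbb EJ^k_{11}\le1/\gamma_-. \tag{15}
$$

Removing $\Lambda_kI$ and replacing $h$ by zero inside the inverse can only increase $J^k_{11}$. The resulting inverse exists almost surely because $\mu_{2r+2}>0$. The resulting expression depends only on the range of $P^k$, so we may replace $P^k$ by a standard Gaussian matrix with rows $\xi_i^\top$. Averaging over $\xi_1$ gives

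$$
\mathbb EJ^k_{11}\le\Psi(\mu_2,\dots,\mu_m),\qquad\Psi(a)=\mathbb E\operatorname{tr}\Big(\sum_{i\ge2}a_i\xi_i\xi_i^\top\Big)^{-1}.
$$

The function $\Psi$ is convex and nonincreasing in each coordinate.

Let $q=2r+1$. Then $\sum_{i\ge2}\min\{\mu_i,\gamma_-\}\ge q\gamma_-$. Indeed, if $\mu_{q+1}\ge\gamma_-$, the indices $2,\dots,q+1$ supply this amount. Otherwise the indices $i>q$ supply it.

Hence there are weights $w_i\in[0,1]$ with $\sum_{i\ge2}w_i=q$ and $\gamma_-w_i\le\mu_i$. Such a vector is a convex combination of indicators of $q$-element sets. For each such set $I$, the mean of the inverse Wishart distribution gives

$$
\Psi(\gamma_-\mathbf 1_I)=\frac1{\gamma_-}\cdot\frac r{q-r-1}=\frac1{\gamma_-}.
$$

Convexity and monotonicity now prove (15).

*Part 1.* Take $h=\min\{L,\gamma_-/(2K)\}$. For $k\le K$,

$$
\mathbb Ex_1^k=c\prod_{j<k}\big(1-h\,\mathbb EJ^j_{11}\big)\ge c/2.
$$

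Thus $\mathbb E\|\nabla f(W^k)\|^2\ge h^2(\mathbb Ex_1^k)^2\ge h\Delta_0/2$.

*Part 2.* Take $h=L$, and choose $c$ so that $\|\nabla f(W^0)\|^2=2\max\{L,\gamma_-\}\epsilon$. Let the solver always return zero. The iterates stay at $W^0$, and $\varepsilon_k=\frac12J^k_{11}\|\nabla f(W^0)\|^2$. Since $H^{1/2}J^kH^{1/2}\preceq I$, we have $J^k_{11}\le1/L$. Together with (15), this gives $\mathbb E\varepsilon_k\le\epsilon$.

*Part 3.* For gradient steps, $\mathbb Ex_1^k=(1-\alpha h)^kc$. Take $h=L$ if $\alpha\ge2/L$, and $h=L/(4K)$ otherwise. In both cases $|\mathbb Ex_1^k|\ge c/2$ for $k\le K$. Therefore $\mathbb E\|\nabla f(W^k)\|^2\ge h\Delta_0/2\ge L\Delta_0/(8K)$. ∎

## Appendix D. Proof of Corollary 5.7

We first show that, for one layer and any matrix $H\succeq0$,

$$
\Pr\{\|P^\top HP\|>24\|H\|+4\operatorname{tr}H/r\}\le2^{-r}. \tag{16}
$$

Assume $H\ne0$. For a unit vector $y$, the vector $\sqrt r\,Py$ is uniform on the sphere of radius $\sqrt m$. By (3) with rank one,

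$$
\mathbb E\exp\Big(\frac{r\,y^\top P^\top HPy}{4\|H\|}\Big)\le\prod_i\Big(1-\frac{\mu_i(H)}{2\|H\|}\Big)^{-1/2}\le\exp\Big(\frac{\operatorname{tr}H}{2\|H\|}\Big).
$$

So $y^\top P^\top HPy$ exceeds $12\|H\|+2\operatorname{tr}H/r$ with probability at most $e^{-3r}$. The unit sphere in $\mathbb R^r$ has a $1/4$-net of size at most $9^r$, and $\|P^\top HP\|$ is at most twice the maximum of the quadratic form on this net. Since $9e^{-3}<1/2$, a union bound proves (16).

Apply (16) to every $H_\ell$ and $M_\ell$, using $\operatorname{tr}M_\ell/r_\ell\le L/2+\Lambda$. With probability at least $1-2p$, the function $g^k$ is $\Lambda/2$-strongly convex and has upper curvature at most $26L+5\Lambda$. On this event it is $26\bar L$-smooth.

For a $\mu$-strongly convex, $\beta$-smooth function, $j$ steps of Nesterov's constant-momentum method leave at most $2(1-\sqrt{\mu/\beta})^j$ times the initial gap [19, Section 2.2]. Run this method from zero with $\mu=\Lambda/2$ and $\beta=26\bar L$ for

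$$
j=\Big\lceil\sqrt{52\bar L/\Lambda}\,\log(6C\bar L\Delta_0/\delta)\Big\rceil
$$

steps. Return its output if the value of $g^k$ has not increased, and return zero otherwise.

This rule makes $f(W^k)$ nonincreasing, so $\varepsilon_k\le g^k(0)-\min g^k\le\Delta_0$ always. On the event above, $\varepsilon_k\le\delta/(3C\bar L)$. The run is therefore $\epsilon$-inexact with

$$
\epsilon=\frac\delta{3C\bar L}+2p\Delta_0.
$$

Take $K=\lceil3C\Lambda\Delta_0/\delta\rceil$. The right side of (2) is at most

$$
\frac\delta3+\frac\delta3+3Cp\bar L\Delta_0\le\delta.
$$

The method uses $Kj$ projected gradients and $2K$ function values, which gives the stated count. The inner solver stores a constant number of elements of $\mathcal B$. ∎
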